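\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\EN}{\widehat{\mathbb{E}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\idot}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\md}{\mathrm{mid}}
\newcommand{\hi}{\mathrm{hi}}
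\newcommand{\mxphi}{\varphi_{\max}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Minimax Optimal Distribution to Real Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the prediction of a real response $f(P)$ from a sample of $n$ points drawn from $P$, given $N$ labeled samples of the same kind. In the model of Oliva et al.\ \cite{oliva}, the input densities lie in a Sobolev ellipsoid of effective smoothness $s$, and $f$ is an $\ell_1$-bounded combination of Gaussian kernels in the $L_2$ distance. Their Double-Basis estimator has risk $O(n^{-s/(2s+1)}+n\log n\log N/N)$. We show that for every $s>0$ the minimax risk is of exact order
\[
n^{-1}+n^{-8s/(4s+1)}+N^{-(4s+1)/(4s+2)},
\]
with no logarithmic factors and no relation required between $n$ and $N$. The rate is attained by a new estimator, the Tensor-Basis estimator, which is trained by a convex program and whose evaluation time is bounded independently of $N$. We also show that estimators linear in the responses, including the Double-Basis estimator and kernel ridge regression, miss the rate in $N$ by more than any power of $\log N$.
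\end{abstract}

\section{Introduction}
In many learning problems a label belongs to a whole population, such as the cells of a tissue or the voters of a district, and the learner sees only a sample from that population. The covariate is then a probability distribution. Accuracy is limited both by the number of labeled populations and by the size of each sample, and it is natural to ask what each of these limitations costs.

Distribution to real regression (DRR) formalizes the question. Distributions $P_0,\dots,P_N$ are drawn independently from an unknown measure $\Phi$ on a class $\calI$. Each one independently produces a sample set and a response,
\begin{equation}\label{eq:model}
\calX_i=\{X_{i1},\dots,X_{in}\},\quad X_{ij}\overset{iid}{\sim}P_i,\qquad Y_i=f(P_i)+\epsilon_i .
\end{equation}
From $\{(\calX_i,Y_i)\}_{i=1}^N$ one builds a predictor $\hat f$. Its risk is $\E(\hat f(\calX_0)-f(P_0))^2$.

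Oliva, Neiswanger, P\'oczos, Schneider and Xing \cite{oliva} take $\calI$ to be a Sobolev ellipsoid with smoothness $\gamma_i$ in the $i$th of $l$ coordinates, and $f$ to be a combination of Gaussian kernels centered in $\calI$. Put $s=(\sum_i\gamma_i^{-1})^{-1}$. Their main theorem bounds the risk of the Double-Basis estimator, with high probability over its random features, by
\begin{equation}\label{eq:old}
O\big(n^{-s/(2s+1)}\big)+O\big(n\log n\log N/N\big).
\end{equation}
In this paper we replace \eqref{eq:old} by
\begin{equation}\label{eq:rate}
\Psi(n,N)=n^{-1}+n^{-8s/(4s+1)}+N^{-(4s+1)/(4s+2)},
\end{equation}
and we prove that no estimator does better, up to a constant factor.

The exponent of $n$ is more than doubled, and it is parametric once $s\ge1/4$. For no choice of $n$ and $s$ is \eqref{eq:old} of smaller order than $N^{-1/3}$, whereas the last term of \eqref{eq:rate} is always of smaller order than $N^{-1/2}$. For instance, at $s=1$ the bound \eqref{eq:old} is at best $N^{-1/4}$, while $\Psi\asymp n^{-1}+N^{-5/6}$. As in \cite{oliva}, the measure $\Phi$ is arbitrary, the densities may be unbounded, and the noise needs only a bounded variance.

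\section{Related Work}
P\'oczos et al.\ \cite{poczos} analyzed DRR with a kernel smoother applied to density estimates, the Kernel-Kernel estimator. The Double-Basis estimator \cite{oliva} removed the dependence of evaluation time on $N$ by running least squares on random Fourier features of estimated projection coefficients.

Most later theory concerns ridge regression on an embedding of the distributions, under source and capacity conditions. Szab\'o et al.\ \cite{szabo} and Fang, Guo and Zhou \cite{fang} found sample set sizes that suffice, with mean embeddings, to match the rate for exactly observed inputs. Bachoc et al.\ \cite{bachoc} reduced these sizes for nearly unbiased embeddings, and Wang, Liu and Ding \cite{wang} analyzed random feature versions. These works use embeddings that can be estimated in norm at rate $n^{-1/2}$, which a Sobolev density in $L_2$ cannot. We know of no earlier determination of the minimax rate in the model of \cite{oliva}. Theorem~\ref{thm:linear} shows that a sharper analysis of ridge regression could not give it.

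Two neighboring problems explain the exponents in \eqref{eq:rate}. The terms in $n$ form the classical rate for estimating $\int p^2$ \cite{bickel,laurent}. We use Laurent's U-statistic and the usual random-sign lower bound for that problem. The exponent of $N$ is that of functional \emph{linear} regression with a slope of smoothness $s$ and covariance eigenvalues $j^{-2s-1}$ \cite{cardot}. Our upper bound says that interactions of all orders, an arbitrary design and sampled training inputs add nothing to these two costs. For holomorphic maps with exactly observed inputs from a product measure, which is a different model, Hoang, Wang and Zech \cite{hoang} obtain minimax rates up to an arbitrarily small loss in the exponent.

Our construction borrows several ideas. Taylor features for the Gaussian kernel appear in \cite{cotter}, and sparse Taylor expansions in infinitely many variables in \cite{cohen}. Representing a point by its inner products with sampled points, together with random projection, is studied in \cite{balcan}. Nuclear norms of balanced tensor flattenings are used in \cite{mu}. Our analysis adapts the splitting of a local complexity along leading eigenvectors \cite{mendelson} and the offset method \cite{liang}. That linear estimators can be suboptimal on $\ell_1$-type classes is well known in other models \cite{donoho}.

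\section{Tensor-Basis Estimator}
Let $\Lambda$ be a compact interval, let $\{\varphi_i\}_{i\in\Z}$ be an orthonormal basis of $L_2(\Lambda)$, and let $\{\varphi_\alpha\}_{\alpha\in\Z^l}$ be the product basis of $L_2(\Lambda^l)$. We identify a distribution $P$ with its density $p$. The input class of \cite{oliva} is
\begin{equation}\label{eq:sob}
\calI=\Big\{P:\ \sum_\alpha\kappa_\alpha^2\idot{p}{\varphi_\alpha}^2<A,\ \ \norm{p}^2\le A\Big\},\qquad
\kappa_\alpha^2=\sum_{i=1}^l(\nu_i|\alpha_i|)^{2\gamma_i},
\end{equation}
where $\nu_i,\gamma_i,A>0$. An unmarked norm is the $L_2$ or Euclidean norm.

List the basis as $\phi_1,\phi_2,\dots$ in order of nondecreasing $\kappa_\alpha$, and write $a_j(P)=\idot{p}{\phi_j}$. Comparison with boxes gives $\#\{\alpha:\kappa_\alpha\le t\}\asymp(1+t)^{1/s}$, so the $j$th weight satisfies $1+\kappa_j\asymp j^s$. We may therefore fix a constant $R$ such that $\sum_jj^{2s}a_j(P)^2\le R^2$ on $\calI$. Define
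\[
v_j(P)=j^{-s}a_j(P)/R,\qquad b_j(G)=j^{s}a_j(G)/R,\qquad w(P)=e^{-\norm{p}^2/(2\sigma^2)}.
\]
For $P,G\in\calI$ and $t\ge1$ we have
\begin{equation}\label{eq:tail}
\norm{b(G)}\le1,\qquad \sum_{j\ge t}v_j(P)^2\le t^{-4s}.
\end{equation}
The Gaussian kernel factors as
\begin{equation}\label{eq:factor}
K_\sigma(G,P)=e^{-\norm{g-p}^2/(2\sigma^2)}=w(G)\,w(P)\exp\big(R^2\sigma^{-2}\idot{b(G)}{v(P)}\big).
\end{equation}
So we do not need a good estimate of the density $p$. We need $w(P)$, and a short summary of $v(P)$ that preserves linear functionals.

\paragraph{Parameters.} Let $J=2^L$ be the largest power of two such that $J^{-(4s+1)}$ is at least as large as each of the three terms in \eqref{eq:rate}. If $J=1$ we predict $0$. From now on $J\ge2$. Set
\[
\delta=J^{-2s-1/2},\qquad m=J^{1+1/(8s)},\qquad M=J^{1+1/(4s)},\qquad \tau=m^{-4s}=\delta^2\sqrt J .
\]
Then $\delta^2=M^{-4s}\asymp\Psi(n,N)$, and the definition of $J$ gives
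\begin{equation}\label{eq:par}
1/n\le\delta^2,\qquad M/n^2\le\delta^2,\qquad J/N\le\delta^2 .
\end{equation}
In particular $J\le n$, $M\le n^2$ and $J\le N/2$.

\paragraph{Summary of a sample set.} For $\calX=\{X_1,\dots,X_n\}$ compute
\[
\hat v_j=\frac{j^{-s}}{Rn}\sum_{u=1}^n\phi_j(X_u)\quad(j\le M),\qquad
\hat q=\frac1{n(n-1)}\sum_{j\le M}\sum_{u\ne u'}\phi_j(X_u)\phi_j(X_{u'}),
\]
and $\hat w=\exp(-\max(\hat q,0)/(2\sigma^2))$. Divide the indices $j\le M$ into the blocks
\[
I_k=\{2^{k-1}\le j<2^k\}\quad(1\le k\le L),\qquad \md=\{J\le j\le m\},\qquad \hi=\{m<j\le M\}.
\]
The blocks $I_k$ are kept. The middle block is compressed by a matrix $S$ with $J$ rows and independent $\mathcal N(0,1/J)$ entries, drawn once. When $s$ is small, the sampling noise in the high block is too large in norm for such a projection. We compress that block by taking inner products with the first $J$ training sets, which we call \emph{anchors}; their vectors are $\hat v^1,\dots,\hat v^J$.

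Write $[u]=u$ if $\norm u\le1$ and $[u]=0$ otherwise. Define
\begin{gather*}
z_k=\big[\tfrac12\,2^{2s(k-1)}\hat v_{I_k}\big]\quad(k\le L),\qquad
z_{L+1}=\big[\tfrac14J^{2s}S\hat v_\md\big],\\
z_{L+2}=\Big[\frac{1}{2\tau\sqrt J}\big(\idot{\hat v^i_\hi}{\hat v_\hi}\big)_{i\le J}\Big],
\end{gather*}
and pad with zeros so that $z_k\in\R^{2^k}$. The summary of $\calX$ is $U=(\hat w,z_1,\dots,z_{L+2})$. It lies in the product $\calU$ of $[0,1]$ and $L+2$ unit balls. We write $U_i$ for the summary of $\calX_i$.

\paragraph{Features.} Let $\rho=2^{4s+3}R^2/\sigma^2$. For a multi-index $r\in\{0,1,2,\dots\}^{L+2}$, let $k_1\ge k_2\ge\cdots$ be the finite list in which $k$ occurs $r_k$ times, and set
\[
x_r=2^{k_1+k_2+\cdots},\qquad y_r=2^{k_2+k_3+\cdots},\qquad c_r=\prod_k\frac{\rho^{r_k}}{r_k!}.
\]
The feature indexed by $r$ is the matrix
\[
Z_r(U)=\hat w\,(z_{k_1}\otimes z_{k_3}\otimes\cdots)(z_{k_2}\otimes z_{k_4}\otimes\cdots)^T,
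\]
where empty products equal $1$. It has $x_r$ entries, rank at most one, and Frobenius norm at most one. It has at least $\sqrt{y_r}$ columns, and at least as many rows as columns. Hence
\begin{equation}\label{eq:sides}
\text{both side lengths of $Z_r$ are at most }x_r/\sqrt{y_r}.
\end{equation}

\paragraph{Regression.} Let $\Gamma=\{r:x_r\le M^{5/4}\}$. With $\norm{\cdot}_*$ the nuclear norm, let
\[
\calH=\Big\{h=\sum_{r\in\Gamma}\idot{W_r}{Z_r(\cdot)}\ :\ \norm{W_r}_*\le Bc_rx_r^{-2s}\ \text{ for all }r\in\Gamma\Big\},
\]
where $B$ is the bound in \ref{a:map} below. Let $T_t(y)=\sign(y)\min(|y|,t)$. The Tensor-Basis estimator is
\begin{equation}\label{eq:est}
\hat f(\calX_0)=\hat h(U_0),\qquad \hat h\in\argmin_{h\in\calH}\sum_{i=J+1}^N\big(T_{1/\delta}(Y_i)-h(U_i)\big)^2 .
\end{equation}

\subsection{Evaluation Computational Complexity}
For every $t>0$, summing over each $r_k$ separately gives
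\begin{equation}\label{eq:gen}
\sum_r(1+c_r)x_r^{-t}\le\prod_{k\ge1}(1-2^{-kt})^{-1}+\exp\Big(\frac{\rho}{2^t-1}\Big)<\infty,
\end{equation}
and the bound does not depend on $L$. Thus the functions in $\calH$ are bounded on $\calU$ by a constant $B_1$. Since $x_r$ is at most a fixed power of $J$ on $\Gamma$, \eqref{eq:gen} also gives
\begin{equation}\label{eq:Q}
Q:=\sum_{r\in\Gamma}(1+c_r)=O(J^{t})\quad\text{for every fixed }t>0 .
\end{equation}
The features have at most $QM^{5/4}=O(M^{3/2})$ entries in total, so \eqref{eq:est} is a convex program of polynomial size.

A prediction costs $O(nM)$ for $\hat v$ and $\hat q$, $O(JM)$ for the two compressions, and $O(M^{3/2})$ for the features. The total is $O(nM)$. By \eqref{eq:par}, for every $N$, this is $O(n^{1+1/(4s)})$ when $s\ge1/4$ and $O(n^{1+2/(4s+1)})$ when $s<1/4$. The first bound is within the $O(n^2\log n)$ quoted in \cite{oliva}. The second is larger, but is below $n^3$.

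\section{Theory}
\subsection{Assumptions}
The upper bound uses the following assumptions.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{a:sob} \emph{Inputs.} $\Phi$ is any probability measure on the class \eqref{eq:sob}, and $\mxphi=\sup_j\norm{\phi_j}_\infty<\infty$.
\item\label{a:map} \emph{Mapping.} $f$ belongs to $\calF(\sigma,B)=\{\sum_{i\ge1}\theta_iK_\sigma(G_i,\cdot):G_i\in\calI,\ \norm\theta_1\le B\}$.
\item\label{a:samp} \emph{Sampling.} The triples $(P_i,\calX_i,Y_i)$ are i.i.d.\ and follow \eqref{eq:model}, with $\E[\epsilon_i\mid P_i,\calX_i]=0$ and $\E[\epsilon_i^2\mid P_i,\calX_i]\le\sigma_\epsilon^2$.
\end{enumerate}
These are the assumptions of \cite{oliva}, including the bounded basis and the conditional noise moments used in the proofs there. Sample sets of unequal sizes $\asymp n$ are handled by discarding points. The lower bounds also use a nondegeneracy condition, whose requirements on the basis hold for the trigonometric and cosine bases.
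\begin{enumerate}[label=\textbf{A.\arabic*},start=4]
\item\label{a:low} $\Lambda=[0,1]$, $A>1$, $B>0$, $\sigma_\epsilon>0$, $\varphi_0\equiv1$, and $\varphi_i$ has Lipschitz constant $O(|i|)$.
\end{enumerate}
On the unit cube, $A\le1$ would leave at most the uniform density in $\calI$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the basis and on $l,\nu,\gamma,A,\sigma,B,\sigma_\epsilon$, unless stated otherwise.

\subsection{Convergence Rate}
\begin{theorem}\label{thm:main}
Under \ref{a:sob}--\ref{a:samp}, for every $s>0$ and all $n,N\ge1$, the Tensor-Basis estimator satisfies
\[
\E\big(\hat f(\calX_0)-f(P_0)\big)^2\lesssim n^{-1}+n^{-8s/(4s+1)}+N^{-(4s+1)/(4s+2)} .
\]
\end{theorem}

If $J=1$ the right side is bounded below by a constant and $|f|\le B$, so there is nothing to prove. Otherwise we must bound the risk by $O(\delta^2)$. We first show that the summary preserves linear functionals up to error $\delta$, and deduce that $\calH$ contains a good predictor. We then show that fitting $\calH$ costs no more than fitting $O(J)$ parameters, whatever the distribution of the summaries.

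We begin with three facts about a single sample set. They are proved in the Appendix.

\begin{lemma}\label{lem:mom}
Let $\calX$ consist of $n$ independent draws from $P\in\calI$, and let $C_P$ be the covariance matrix of $\hat v$. Uniformly in $P$:
\begin{enumerate}[label=(\alph*)]
\item $\E\hat v_j=v_j(P)$, $\ \norm{C_P}_\op\lesssim\delta^2$, and $\norm{C_P}_F^2\lesssim\tau\delta^2$;
\item the event $\calE=\{\sum_{j\le m}(\hat v_j-v_j(P))^2\le J^{-4s}\}$ satisfies $\bP(\calE^c)\lesssim\delta^2$;
\item $\E(\hat w-w(P))^2\lesssim\delta^2$.
\end{enumerate}
\end{lemma}

Let $\calA=(S,(P_i,\calX_i)_{i\le J})$. In the next two lemmas $v$, $\hat v$, $\hat w$ and $z_k$ refer to the test pair $(P_0,\calX_0)$, and expectations are over both this pair and $\calA$.

\begin{lemma}\label{lem:sum}
For every $b\in\ell_2$ with $\norm b\le1$ there are $\calA$-measurable vectors $\beta_k\in\R^{2^k}$ with $\norm{\beta_k}\le2^{4s+3}2^{-2sk}$ such that
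\[
\E\Big(\idot bv-\sum_{k=1}^{L+2}\idot{\beta_k}{z_k}\Big)^2\lesssim\delta^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:tail}, the indices $j>M$ contribute at most $M^{-2s}=\delta$ to $|\idot bv|$. We treat the other three ranges separately. In each case the bound on $\norm{\beta_k}$ is immediate from the definition.

\emph{Low blocks.} For $k\le L$ take $\beta_k=2\cdot2^{-2s(k-1)}b_{I_k}$. On $\calE$ we have $\norm{\hat v_{I_k}}\le2^{-2s(k-1)}+J^{-2s}\le2\cdot2^{-2s(k-1)}$. So no bracket sets its argument to zero, and $\sum_{k\le L}\idot{\beta_k}{z_k}=\sum_{j<J}b_j\hat v_j$. By Lemma~\ref{lem:mom}(a), the last sum estimates $\sum_{j<J}b_jv_j$ with mean squared error $O(\delta^2)$. On $\calE^c$ the error is bounded by a constant, and Lemma~\ref{lem:mom}(b) applies.

\emph{Middle block.} Take $\beta_{L+1}=8J^{-2s}[Sb_\md/2]$, and drop the subscript $\md$. The event $\calE^c$ is handled as before. Condition on a test pair in $\calE$, so that $\norm{\hat v}\le2J^{-2s}$.

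For fixed $a,a'$, the variable $\idot{Sa}{Sa'}$ has mean $\idot a{a'}$ and variance at most $2\norm a^2\norm{a'}^2/J$. In particular $\bP(\norm{Sa}>2\norm a)\le1/J$. So the probability that either bracket sets its argument to zero is at most $2/J$. In that case the squared error is $\idot bv^2\le J^{-4s}=J\delta^2$. Otherwise $\idot{\beta_{L+1}}{z_{L+1}}=\idot{Sb}{S\hat v}$, and
\[
\E_S\big(\idot{Sb}{S\hat v}-\idot bv\big)^2\le8\delta^2+\idot b{\hat v-v}^2 .
\]
The last term has expectation $O(\delta^2)$.

\emph{High block.} Drop the subscript $\hi$, so that $\norm v^2\le\tau$. Let $v^i$ be the high block of $v(P_i)$. Put
\[
\Sigma=\E\,vv^T,\qquad \lambda_i=\idot{(\Sigma+\delta^2I)^{-1}b}{v^i},\qquad u=\delta J^{-1/2}(\lambda_i)_{i\le J},
\]
and take $\beta_{L+2}=2J^{-2s}[u]$. Note that $J^{-2s}=\tau/\delta$. Unless a bracket sets its argument to zero, we therefore have
\[
\idot{\beta_{L+2}}{z_{L+2}}=\hat\ell:=\frac1J\sum_{i\le J}\lambda_i\idot{\hat v^i}{\hat v}.
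\]
Since $t/(t+\delta^2)^2\le1/(4\delta^2)$ for $t\ge0$, and $\tau/\delta^2=\sqrt J$,
\begin{equation}\label{eq:lam}
\delta^2\E\lambda_i^2\le\tfrac14,\qquad \delta^2\lambda_i^2\le\sqrt J .
\end{equation}
Given $P_i$ and $P_0$, the variable $\idot{\hat v^i}{\hat v}$ has mean $\idot{v^i}v\in[-\tau,\tau]$. By Lemma~\ref{lem:mom}(a), with the covariance matrices restricted to the block, its variance is
\begin{equation}\label{eq:ipvar}
v^TC_{P_i}v+(v^i)^TC_{P_0}v^i+\tr(C_{P_i}C_{P_0})\lesssim\tau\delta^2=\tau^2J^{-1/2}.
\end{equation}

Given the test pair, $\hat\ell$ is an average of $J$ i.i.d.\ terms with mean $\idot{b'}{\hat v}$, where $b'=\Sigma(\Sigma+\delta^2I)^{-1}b$ and $\norm{b'}\le1$. By \eqref{eq:lam} and \eqref{eq:ipvar},
\[
\E(\hat\ell-\idot{b'}{\hat v})^2\lesssim J^{-1}\tau^2\,\E\lambda_1^2\le\delta^2 .
\]
Also $\E\idot{b'}{\hat v-v}^2\lesssim\delta^2$ and $\E\idot{b-b'}v^2=\delta^4\E\lambda_1^2\le\delta^2$. Hence $\E(\hat\ell-\idot bv)^2\lesssim\delta^2$.

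It remains to account for the brackets. By \eqref{eq:lam}, $\norm u^2$ has mean at most $1/4$ and variance at most $J^{-1/2}/4$, so $\bP(\norm u>1)\le J^{-1/2}$. If the argument of the bracket in $z_{L+2}$ has norm greater than one, then
\[
\frac1J\sum_{i\le J}\big(\idot{\hat v^i}{\hat v}-\idot{v^i}v\big)^2>\tau^2 .
\]
By \eqref{eq:ipvar} and Markov's inequality this has probability $O(J^{-1/2})$. In either case the squared error is $\idot bv^2\le\tau$, and $\tau J^{-1/2}=\delta^2$.
\end{proof}

\begin{lemma}\label{lem:app}
There is an $\calA$-measurable $h_0\in\calH$ with $\E(h_0(U_0)-f(P_0))^2\lesssim\delta^2$.
\end{lemma}
\begin{proof}
Fix $G\in\calI$ and apply Lemma~\ref{lem:sum} to $b(G)$. The vectors $e_k=2^{2sk}2^{-4s-3}\beta_k$ lie in the unit balls, so $e=(1,e_1,\dots,e_{L+2})\in\calU$. Expanding each exponential gives
\begin{equation}\label{eq:taylor}
\hat w\exp\Big(\frac{R^2}{\sigma^2}\sum_k\idot{\beta_k}{z_k}\Big)
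=\hat w\prod_k\exp\big(\rho2^{-2sk}\idot{e_k}{z_k}\big)
=\sum_rc_rx_r^{-2s}\idot{Z_r(e)}{Z_r(U_0)} .
\end{equation}
The exponents in \eqref{eq:factor} and \eqref{eq:taylor} are bounded by a constant. By Lemmas~\ref{lem:mom}(c) and~\ref{lem:sum}, $w(G)$ times \eqref{eq:taylor} therefore differs from $K_\sigma(G,P_0)$ by $O(\delta)$ in $L_2$, uniformly in $G$.

By \eqref{eq:gen}, the terms with $r\notin\Gamma$ have total absolute value at most
\[
(M^{5/4})^{-8s/5}\sum_rc_rx_r^{-2s/5}\lesssim M^{-2s}=\delta .
\]
Let $h_G$ be $w(G)$ times the sum of the remaining terms. Since $\norm{Z_r(e)}_*\le1$, its $r$th coefficient has nuclear norm at most $c_rx_r^{-2s}$. Thus $h_0=\sum_i\theta_ih_{G_i}$ lies in $\calH$, and Minkowski's inequality gives the claim.
\end{proof}

The next lemma is where logarithmic factors are avoided. The number of multi-indices with $x_r$ close to $J$ is unbounded, so we cannot spend $J$ dimensions on each of them. For most of them, however, $y_r$ is large, and by \eqref{eq:sides} the nuclear norm constraint then gains a power of $y_r$. Let $\EN$ denote the average over the $N'=N-J$ indices $J<i\le N$.

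\begin{lemma}\label{lem:cx}
Let $\mu$ be any distribution on $\calU$, and let $\norm\cdot_\mu$ be the $L_2(\mu)$ norm. Let $(U_i,\zeta_i)_{J<i\le N}$ be i.i.d.\ with
\[
U_i\sim\mu,\qquad \E[\zeta_i\mid U_i]=0,\qquad \E[\zeta_i^2\mid U_i]\lesssim1,\qquad |\zeta_i|\le2/\delta .
\]
Then there are random variables $\xi_1,\xi_2\ge0$ with $\E\xi_1^2+\E\xi_2\lesssim\delta^2$ such that, almost surely,
\[
|\EN\,\zeta h(U)|\le\xi_1\norm h_\mu+\xi_2\qquad\text{for all }h\in\calH .
\]
\end{lemma}
\begin{proof}
We use the following observation twice. Let $\Pi$ be the orthogonal projection onto a subspace of $L_2(\mu)$ with orthonormal basis $\psi_1,\dots,\psi_d$, where $d\lesssim J$. Let $\zeta'$ be $\zeta$ times an indicator function of $U$. Then for every $g\in L_2(\mu)$,
\begin{equation}\label{eq:proj}
|\EN\,\zeta'\Pi g|\le\xi\norm g_\mu,\qquad\text{where }\xi^2=\sum_{j\le d}(\EN\,\zeta'\psi_j)^2\text{ and }\E\xi^2\lesssim J/N\le\delta^2 .
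\end{equation}
We also note from \eqref{eq:par} that $J^{-2s}/\sqrt{N'}\lesssim\delta^2$.

\emph{Step 1: a subspace of dimension $O(J)$.} For $r\ne0$, let $r^-$ be obtained by deleting $k_1$ from the list of $r$. Then $y_r=x_{r^-}$ and $c_r\le\rho c_{r^-}$. Call the set of all $r$ with a given $r^-$ a \emph{family}. Within a family, $y_r$ has a common value $y$, and the $x_r$ are distinct powers of two. By \eqref{eq:gen}, for every fixed $t>0$,
\begin{equation}\label{eq:fam}
\sum_{\text{families}}(1+c_{r^-})(1+\log y)\,y^{-t}\lesssim1 .
\end{equation}
Put $\eta=1/(32s+8)$. Call $r\in\Gamma$ \emph{small} if $x_r\le Jy_r^{-\eta}$, \emph{large} if $x_r>Jy_r^{\eta}$, and \emph{critical} otherwise. The index $0$ is small. Each family has $O(1+\log y)$ critical members.

Let $V\subset L_2(\mu)$ be spanned by the following functions. For each small $r$, take all entries of $Z_r$. For each critical $r$, view $Z_r$ as a vector and take its inner products with the leading $d_r=\lfloor Jy_r^{-\eta}\rfloor$ eigenvectors of its second moment matrix. A family contributes $O(Jy^{-\eta}(1+\log y))$ functions, so $\dim V\lesssim J$ by \eqref{eq:fam}.

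Let $\Pi$ project onto $V$, and put $\bar Z_r=Z_r-\Pi Z_r$ entrywise. Then $\E\norm{\bar Z_r}_F^2\le1$ for all $r$, and $\bar Z_r=0$ for small $r$. The second moment matrix of $Z_r$ has trace at most one, so its $(d_r+1)$th eigenvalue is at most $1/(d_r+1)$. For critical $r$ and every matrix $W$, it follows that
\begin{equation}\label{eq:weak}
\E\idot W{\bar Z_r}^2\le\norm W_F^2\,y_r^\eta/J .
\end{equation}

The residuals need not be uniformly bounded, so we set aside
\[
\Omega=\Big\{u\in\calU:\max_{r\in\Gamma}\norm{\bar Z_r(u)}_F^2>\sqrt J\Big\}.
\]
By Markov's inequality $\mu(\Omega)\le QJ^{-1/2}$.

\emph{Step 2: the complement of $\Omega$.} Put $\zeta'=\zeta\one_{\Omega^c}(U)$ and $H_r=\sqrt{N'}\,\EN\,\zeta'\bar Z_r$. By duality of the nuclear and operator norms,
\[
|\EN\,\zeta'h|\le|\EN\,\zeta'\Pi h|+\frac B{\sqrt{N'}}\sum_{r\in\Gamma}c_rx_r^{-2s}\norm{H_r}_\op .
\]
The first term is covered by \eqref{eq:proj}. For the second it suffices to show that
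\begin{equation}\label{eq:goal}
\sum_{r\in\Gamma}c_rx_r^{-2s}\,\E\norm{H_r}_\op\lesssim J^{-2s}.
\end{equation}
Small indices contribute nothing. For large indices we use $\E\norm{H_r}_F^2\lesssim1$. Summing a geometric series, the large members of a family contribute $O(c_{r^-}J^{-2s}y^{-2s\eta})$, and \eqref{eq:fam} applies.

Now let $r$ be critical, and write $y=y_r$ and $F=\zeta'\bar Z_r(U)$. This random matrix is centered. Expanding $\E\tr(H_rH_r^TH_rH_r^T)$ gives (see the Appendix)
\begin{equation}\label{eq:schatten}
\E\norm{H_r}_\op^4\le\norm{\E FF^T}_F^2+2\norm{\E F^TF}_F^2+\E\norm F_F^4/N' .
\end{equation}
For a unit vector $a$, each coordinate of $F^Ta$ has second moment $O(y^\eta/J)$, by \eqref{eq:weak} and the conditional variance bound on $\zeta$. By \eqref{eq:sides} there are at most $x_r/\sqrt y\le Jy^{\eta-1/2}$ coordinates. Hence $\norm{\E FF^T}_\op\lesssim y^{2\eta-1/2}$. Since $\tr\E FF^T\lesssim1$, we get $\norm{\E FF^T}_F^2\lesssim y^{2\eta-1/2}$. The same argument applies to $\E F^TF$.

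For the last term of \eqref{eq:schatten}, the definition of $\Omega$ gives $\norm F_F^2\le4\sqrt J/\delta^2$. Thus
\[
\E\norm F_F^4/N'\lesssim\sqrt J/(\delta^2N)\le J^{-1/2}\le y^{2\eta-1/2},
\]
where the last step uses $y\le x_r\le Jy^\eta$. Altogether,
\[
x_r^{-2s}\,\E\norm{H_r}_\op\lesssim J^{-2s}y^{2s\eta+\eta/2-1/8}=J^{-2s}y^{-1/16}.
\]
Another use of \eqref{eq:fam} proves \eqref{eq:goal}.

\emph{Step 3: the set $\Omega$.} Here a cruder bound suffices. Let $\Pi'$ project onto the span of the entries of $\one_\Omega Z_r$ over all $r\in\Gamma$ with $x_r\le J/Q$. This space has dimension at most $J$, so \eqref{eq:proj} covers $\EN\,\zeta\,\Pi'(\one_\Omega h)$, since $\norm{\one_\Omega h}_\mu\le\norm h_\mu$. The remainder satisfies
\[
|\EN\,\zeta\,(I-\Pi')(\one_\Omega h)|\le B\sum_{r\in\Gamma,\ x_r>J/Q}c_rx_r^{-2s}\,\norm{\EN\,\zeta\,(I-\Pi')(\one_\Omega Z_r)}_F .
\]
Each Frobenius norm on the right has second moment $O(\mu(\Omega)/N')$. By \eqref{eq:Q}, the expectation of the right side is at most a constant times
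\[
Q\,(J/Q)^{-2s}\,Q^{1/2}J^{-1/4}/\sqrt{N'}\lesssim J^{-2s}/\sqrt{N'}\lesssim\delta^2 .
\]
Adding the bounds of Steps 2 and 3 proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Conditionally on $\calA$, the summaries $U_0,U_{J+1},\dots,U_N$ are i.i.d.\ with some law $\mu$. For $i>J$ put
\[
Y_i'=T_{1/\delta}(Y_i),\qquad \bar Y_i=\E[Y_i'\mid P_i,\calX_i],\qquad \zeta_i=Y_i'-\bar Y_i .
\]
Given $\calA$, the pairs $(U_i,\zeta_i)$ satisfy the hypotheses of Lemma~\ref{lem:cx}. Since $|Y_i'-Y_i|\le\delta Y_i^2$, we have $|\bar Y_i-f(P_i)|\le(B^2+\sigma_\epsilon^2)\delta$. With $h_0$ from Lemma~\ref{lem:app}, this gives $\E\,\EN(\bar Y-h_0)^2\lesssim\delta^2$.

Let $\Delta=\hat h-h_0$. The class $\calH$ is convex and symmetric, so $\Delta/2\in\calH$. First-order optimality in \eqref{eq:est} gives
\[
\EN\Delta^2\le\EN(Y'-h_0)\Delta\le\EN\,\zeta\Delta+\tfrac12\EN(\bar Y-h_0)^2+\tfrac12\EN\Delta^2 .
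\]
By Lemma~\ref{lem:cx},
\begin{equation}\label{eq:basic}
\EN\Delta^2\le2\xi_1\norm\Delta_\mu+4\xi_2+\EN(\bar Y-h_0)^2 .
\end{equation}

To pass to the population norm, let $\Xi=\sup_{h\in\calH}(\frac12\norm h_\mu^2-\EN h^2)$, and let $\omega_i$ be independent random signs. Symmetrization and contraction give (see the Appendix)
\begin{equation}\label{eq:offset}
\E\,\Xi\le2\,\E\sup_{h\in\calH}\Big(2B_1\EN\,\omega h-\tfrac14\norm h_\mu^2\Big).
\end{equation}
Lemma~\ref{lem:cx} with $\zeta=\omega$ provides variables $\xi_1',\xi_2'$ such that this supremum is at most $4B_1^2\xi_1'^2+2B_1\xi_2'$. Hence $\E\,\Xi\lesssim\delta^2$.

Finally, $\frac12\norm\Delta_\mu^2\le\EN\Delta^2+4\Xi$ and $2\xi_1\norm\Delta_\mu\le\frac14\norm\Delta_\mu^2+4\xi_1^2$. Together with \eqref{eq:basic}, these give
\[
\tfrac14\norm\Delta_\mu^2\le4\xi_1^2+4\xi_2+\EN(\bar Y-h_0)^2+4\Xi .
\]
So $\E\Delta(U_0)^2\lesssim\delta^2$, and Lemma~\ref{lem:app} completes the proof.
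\end{proof}

\subsection{Lower Bounds}
We now show that every term of \eqref{eq:rate} is necessary. In this subsection the noise is $\mathcal N(0,\sigma_\epsilon^2)$, independent of the inputs, and suprema are over $f\in\calF(\sigma,B)$ and measures $\Phi$ on $\calI$.

\begin{theorem}\label{thm:lower}
Under \ref{a:sob}--\ref{a:low}, for all $n,N\ge1$,
\[
\inf_{\hat f}\sup_{f,\Phi}\E\big(\hat f(\calX_0)-f(P_0)\big)^2\asymp\Psi(n,N).
\]
\end{theorem}

Under \ref{a:low} we have $\phi_1\equiv1$, and the other $\phi_j$ integrate to zero. Since $\kappa_j\lesssim j^s$ and $A>1$, there is a constant $c_*>0$ such that
\begin{equation}\label{eq:member}
p=1+\sum_{j\ge2}a_j\phi_j\ge0\quad\text{and}\quad\sum_{j\ge2}j^{2s}a_j^2\le c_*\qquad\Longrightarrow\qquad P\in\calI .
\end{equation}
The next lemma is the Salem--Zygmund argument. It keeps our perturbations nonnegative even when $s$ is small.

\begin{lemma}\label{lem:signs}
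There is $c\in(0,1]$ such that the following holds for every integer $t\ge1$. The functions $1+ct^{-s}\phi_j$, $t<j\le2t$, belong to $\calI$, and
\[
g_\omega=1+ct^{-s-1/2}\sum_{t<j\le2t}\omega_j\phi_j
\]
belongs to $\calI$ for at least $15/16$ of the sign vectors $\omega$.
\end{lemma}
\begin{proof}
If $\phi_j=\varphi_\alpha$, then $\max_i|\alpha_i|\le j$, because reducing $|\alpha_i|$ strictly reduces $\kappa_\alpha$. So $\sum_{t<j\le2t}\omega_j\phi_j$ has Lipschitz constant $O(t^2)$. Apply Hoeffding's inequality and a union bound on a grid of mesh $t^{-2}$. With probability at least $15/16$, the supremum norm of the sum is $O(\sqrt{t\log(2t)})$. Since $t^{-s}\sqrt{\log(2t)}$ is bounded, both claims follow from \eqref{eq:member} for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Theorem~\ref{thm:main}. For the lower bound we may treat the three terms separately.

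\emph{The terms in $n$.} Fix $f(P)=B\exp(-\norm{p-1}^2/(2\sigma^2))$. Let $\Phi=\frac12(\Phi_0+\Phi_1)$, where $f$ takes a constant value $f_k$ on the support of $\Phi_k$. Let $\bQ_k$ be the law of $\calX_0$ when $P_0\sim\Phi_k$, and put $\chi=\int(d\bQ_1/d\bQ_0)^2d\bQ_0$. The training data are independent of the test pair, so every predictor has risk at least
\[
\frac{(f_0-f_1)^2}4\int\min(d\bQ_0,d\bQ_1)\ge\frac{(f_0-f_1)^2}{8\chi}.
\]
Here we used $\int\min(d\bQ_0,d\bQ_1)\ge\frac12e^{-\mathrm{KL}(\bQ_1,\bQ_0)}$ and $\mathrm{KL}(\bQ_1,\bQ_0)\le\log\chi$ \cite[Section 2.4]{tsybakov}.

First take point masses at $1+c'\phi_2$ and $1+c'(1+n^{-1/2})\phi_2$. For a small constant $c'$, both densities lie in $\calI$ and are at least $1/2$. Then $\chi\le(1+2c'^2/n)^n\lesssim1$ and $|f_0-f_1|\asymp n^{-1/2}$. This gives the term $n^{-1}$.

Next let $\Phi_0$ be the point mass at the uniform density. Let $\Phi_1$ be uniform on those $g_\omega$ that lie in $\calI$, with $t=\lceil n^{2/(4s+1)}\rceil$. Then $\chi$ is the average of $\idot{g_\omega}{g_{\omega'}}^n$ over such pairs. For each of them, $0\le\idot{g_\omega}{g_{\omega'}}=1+c^2t^{-2s-1}\idot\omega{\omega'}$. With $\omega,\omega'$ independent and uniform on all sign vectors, we get
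\[
\chi\le(16/15)^2\,\E\exp\big(nc^2t^{-2s-1}\idot\omega{\omega'}\big)\le2\exp\big(n^2t^{-4s-1}/2\big)\lesssim1 .
\]
Since $|f_0-f_1|\asymp t^{-2s}$, this gives the term $n^{-8s/(4s+1)}$.

\emph{The term in $N$.} We use Assouad's method. Let $\Phi$ be uniform on the densities $p^{(j)}=1+ct^{-s}\phi_j$, $t<j\le2t$, and reveal $P_0,\dots,P_N$ to the predictor. For every sign vector $\omega$, whether or not $g_\omega\in\calI$, define $f_\omega(P)=B\exp(-\norm{g_\omega-p}^2/(2\sigma^2))$. Then
\[
f_\omega(p^{(j)})=Be^{-c^2t^{-2s}/\sigma^2}\exp\big(\omega_jc^2t^{-2s-1/2}/\sigma^2\big)=a+\beta\omega_j,
\]
where $a$ and $\beta\asymp t^{-2s-1/2}$ do not depend on $j$ or $\omega$. We may assume that predictions lie in $[a-\beta,a+\beta]$, so the loss is at most $4\beta^2$.

Flipping one sign changes the law of the training data by Kullback--Leibler divergence $2N\beta^2/(t\sigma_\epsilon^2)$. Take $t=\lceil CN^{1/(4s+2)}\rceil$, with $C$ large enough that this is at most $1/2$. By Pinsker's inequality the total variation distance is then at most $1/2$. Condition on $P_0=p^{(j)}$ and pair the sign vectors that differ only at $j$. This shows that the risk averaged over all $\omega$ is at least $\beta^2/2$.

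The vectors with $g_\omega\notin\calI$ contribute at most $4\beta^2/16$ to this average. Hence some $f_\omega\in\calF(\sigma,B)$ has risk at least $\beta^2/4\asymp N^{-(4s+1)/(4s+2)}$.
\end{proof}

The constraints in \eqref{eq:est} make our estimator nonlinear in the responses, and some nonlinearity is needed. Call a predictor \emph{linear} if it equals $\sum_i\lambda_iY_i$ or $T_B(\sum_i\lambda_iY_i)$, with weights that depend only on $\calX_0,\dots,\calX_N$ and independent randomness. This covers the Kernel-Kernel, Double-Basis and Ridge Double-Basis estimators, and ridge regression with any kernel and embedding, provided they are tuned without using the responses.

\begin{theorem}\label{thm:linear}
Assume \ref{a:sob}--\ref{a:low} and fix $q>0$. For all sufficiently large $N$ and all $n$, every linear predictor satisfies
\[
\sup_{f,\Phi}\E\big(\hat f(\calX_0)-f(P_0)\big)^2\ge N^{-(4s+1)/(4s+2)}(\log N)^q .
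\]
\end{theorem}
\begin{proof}
Fix an integer $d\ge2$; constants may now depend on $d$. For large $x$, choose a collection of $D\asymp x(\log x)^{d-1}$ sets $I\subset\{2,3,\dots\}$ with $|I|=d$ and $\prod_{j\in I}j\le x$. There are enough such sets: take $j_1<\dots<j_{d-1}\le x^{1/(2d)}$, and then any $j_d$ with $x^{1/(2d)}<j_d\le x/(j_1\cdots j_{d-1})$.

For $\omega\in\{\pm1\}^I$ put $p_{I,\omega}=1+c\sum_{j\in I}\omega_jj^{-s}\phi_j$. By \eqref{eq:member} these lie in $\calI$ for a small $c=c(d)$. Let $p_I$ be the one with all signs positive, let $\Phi$ be uniform on the $p_I$, and set
\[
f_I=B2^{-d}\sum_\omega\Big(\prod_{j\in I}\omega_j\Big)K_\sigma(p_{I,\omega},\cdot)\in\calF(\sigma,B).
\]
The value $K_\sigma(p_{I,\omega},p_{I'})$ equals $\prod_{j\in I\cap I'}\exp(\omega_jc^2j^{-2s}/\sigma^2)$ times a factor $\asymp1$ that does not depend on $\omega$. Hence
\[
f_I(p_{I'})=0\quad(I'\ne I),\qquad f_I(p_I)\asymp\prod_{j\in I}\sinh(c^2j^{-2s}/\sigma^2)\gtrsim x^{-2s}.
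\]

Condition on everything except the noise. The law of these variables does not depend on $f$, and $\sum_i\lambda_iY_i$ is now Gaussian. Write $P_0=p_{I_0}$. Let $N_0$ be the number of training inputs equal to $P_0$, and let $\bar\lambda$ be the sum of their weights.

If $\bar\lambda\le1/2$, then under $f_{I_0}$ the prediction is at most $f_{I_0}(P_0)/2$ with probability at least $1/2$. The conditional risk is then $\gtrsim x^{-4s}$. If $\bar\lambda>1/2$, then $N_0\ge1$ and the Gaussian has variance at least $\sigma_\epsilon^2/(4N_0)$. Under each $f_I$ with $I\ne I_0$ the target is zero, so the conditional risk is $\gtrsim1/N_0$, with or without truncation.

By Markov's inequality, $N_0\le2N/D$ with probability at least $1/2$. So the risk averaged over $I$ is $\gtrsim\min(x^{-4s}/D,\,D/N)$. With $x^{4s+2}=N/(\log N)^{2d-2}$, this is of order
\[
N^{-(4s+1)/(4s+2)}(\log N)^{2s(d-1)/(2s+1)} .
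\]
Choose $d$ so that the last exponent exceeds $q$.
\end{proof}

\section{Conclusion}
The minimax risk of DRR in the model of \cite{oliva} is of order $\Psi(n,N)$, and a convex program attains it with evaluation time bounded independently of $N$. This also settles how large the sample sets must be. To reach risk of order $N^{-(4s+1)/(4s+2)}$, it is necessary and sufficient that $n\gtrsim N^{(4s+1)/(4s+2)}$ when $s\ge1/4$, and that $n\gtrsim N^{(4s+1)^2/(8s(4s+2))}$ when $s<1/4$.

Our results concern rates, and we report no experiments. The constants grow quickly with $R/\sigma$, and the estimator uses the parameters of the model, as does the one analyzed in \cite{oliva}. Adaptation to these parameters is not addressed here.

\section*{Appendix}
\subsection*{Details on Bound \eqref{eq:schatten}}
Write $H_r=N'^{-1/2}\sum_iF_i$, where the $F_i$ are independent copies of the centered matrix $F$. Then
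\[
\E\norm{H_r}_\op^4\le\E\tr(H_rH_r^TH_rH_r^T)=N'^{-2}\sum_{i,j,k,k'}\E\tr(F_iF_j^TF_kF_{k'}^T).
\]
A term vanishes if some index occurs exactly once. The $N'$ terms with four equal indices are each at most $\E\norm F_F^4$. There remain three pairings, each with fewer than $N'^2$ terms. The pairing $i=j$, $k=k'$ gives $\norm{\E FF^T}_F^2$. The pairing $i=k'$, $j=k$ gives $\norm{\E F^TF}_F^2$. The pairing $i=k$, $j=k'$ gives
\[
\E\tr\big((F_1F_2^T)^2\big)\le\E\norm{F_1F_2^T}_F^2=\norm{\E F^TF}_F^2 .
\]

\subsection*{Details on Bound \eqref{eq:offset}}
Work conditionally on $\calA$. The quantity inside $\Xi$ is $(\norm h_\mu^2-\EN h^2)-\frac12\norm h_\mu^2$. Introduce an independent copy of the sample and random signs, and give each of the two samples half of the last term. This yields
\[
\E\,\Xi\le2\,\E\sup_{h\in\calH}\big(\EN\,\omega h^2-\tfrac14\norm h_\mu^2\big).
\]
For any bounded $\Theta:\calH\to\R$, any $u\in\calU$ and a single random sign $\omega$,
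\begin{align*}
2\,\E\sup_h\big(\Theta(h)+\omega h(u)^2\big)
&=\sup_{h,h'}\big(\Theta(h)+\Theta(h')+h(u)^2-h'(u)^2\big)\\
&\le\sup_{h,h'}\big(\Theta(h)+\Theta(h')+2B_1|h(u)-h'(u)|\big)\\
&=2\,\E\sup_h\big(\Theta(h)+2B_1\omega h(u)\big).
\end{align*}
The last equality holds by symmetry in $h$ and $h'$. Applying this to one sample point at a time gives \eqref{eq:offset}.

\subsection*{Coefficient Estimation Details: Proof of Lemma~\ref{lem:mom}}
By \eqref{eq:par}, $1/n\le\delta^2$ and $M^{1/2-2s}/n=\delta\sqrt M/n\le\delta^2$. Since $j^{1/2-2s}$ is monotone in $j$,
\begin{equation}\label{eq:star}
j^{1/2-2s}/n\le\delta^2\qquad(1\le j\le M).
\end{equation}

(a) Unbiasedness is clear. We claim that every finite sum $g=\sum_jg_j\phi_j$ satisfies
\begin{equation}\label{eq:quarter}
\int g^2p\lesssim\sum_jj^{1/2}g_j^2 .
\end{equation}
Let $g^{(k)}$ be the part of $g$ with $2^k\le j<2^{k+1}$, and put $t_k=2^{k/4}\norm{g^{(k)}}$. By Cauchy--Schwarz, $\norm{g^{(k)}}_\infty\le\mxphi2^{k/2}\norm{g^{(k)}}$. So for $k\le k'$,
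\[
\Big|\int g^{(k)}g^{(k')}p\Big|\le\norm{g^{(k)}}_\infty\norm{g^{(k')}}\,\norm p\le\mxphi R\,2^{-(k'-k)/4}\,t_kt_{k'} .
\]
Summing over $k,k'$ and using $2t_kt_{k'}\le t_k^2+t_{k'}^2$ gives \eqref{eq:quarter}. For a unit vector $b$, apply \eqref{eq:quarter} with $g_j=j^{-s}b_j/R$. By \eqref{eq:star},
\[
b^TC_Pb\le\frac1n\int g^2p\lesssim\frac1n\sum_{j\le M}j^{1/2-2s}b_j^2\le\delta^2 .
\]

For the Frobenius norm, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_j\idot{p\phi_i}{\phi_j}^2\le\norm{p\phi_i}^2\le\mxphi^2R^2 .
\end{equation}
We have $0\preceq C_P\preceq C'$, where $C'_{ij}=(ij)^{-s}\idot{p\phi_i}{\phi_j}/(R^2n)$, and so $\norm{C_P}_F\le\norm{C'}_F$. Use $2(ij)^{-2s}\le i^{-4s}+j^{-4s}$, then \eqref{eq:bessel} and \eqref{eq:star}:
\[
\norm{C_P}_F^2\lesssim\frac1{n^2}\sum_{i\le M}i^{-4s}\le\delta^4\sum_{i\le M}\frac1i\lesssim\delta^4\sqrt J=\tau\delta^2 .
\]

(b) Put $\varsigma^2=n^{-1}\sum_{j\le m}j^{-2s}$. If $s\ge1/4$, then $\varsigma^2\le2\delta^2\sqrt m\le2\delta^2J^{3/4}$. If $s<1/4$, then
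\[
\varsigma^2\le2m^{1-2s}/n\le2\delta^2\sqrt m\,(m/M)^{1/2-2s}=2\delta^2J^{3/4}.
\]
In both cases $\varsigma^2\le2J^{-4s-1/4}$. The norm of $(\hat v_j-v_j)_{j\le m}$ has expectation $O(\varsigma)$, and changing one sample point changes it by $O(\varsigma/\sqrt n)$. McDiarmid's inequality gives $\bP(\calE^c)\le C\exp(-cJ^{1/4})$ for constants $C,c>0$. This is $O(\delta^2)$.

(c) The bias of $\hat q$ as an estimate of $\norm p^2$ has absolute value $\sum_{j>M}a_j^2\le R^2\delta$. Let $p_M=\sum_{j\le M}a_j\phi_j$. The variance formula for U-statistics of order two gives
\[
\Var\hat q\le\frac4n\int p_M^2\,p+\frac2{n(n-1)}\sum_{i,j\le M}\idot{p\phi_i}{\phi_j}^2 .
\]
By \eqref{eq:quarter} and \eqref{eq:star}, the first term is $\lesssim\delta^2\sum_jj^{2s}a_j^2\lesssim\delta^2$. By \eqref{eq:bessel} and \eqref{eq:par}, the second is $\lesssim M/n^2\le\delta^2$. The claim follows because $t\mapsto\exp(-\max(t,0)/(2\sigma^2))$ is Lipschitz. \qed

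\end{document}
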